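# Spatial adaptation with few linear statistics: fixed filters and data-driven bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet thresholding and the usual variable bandwidth rules consult about $\log n$ linear statistics of the data at each location. We determine how many are needed. The setting is regression with normal errors and a regular design, integrated squared error, and a ball of functions whose $s$th derivative lies in $L_r$, with $s$ and $1\le r<2$ known. For $N$ statistics fixed in advance and combined in any nonlinear way, we find the exact minimax exponent. Every finite $N$ loses a power of $n$, and the number needed for the optimal rate is asymptotic to $\log\log n/\log\{2sr/(2-r)\}$. The answer is different when the bandwidth is driven by the data. For $s\ge2$, one randomized pilot statistic followed by one local polynomial fit attains the minimax rate, with no logarithmic factor. For curves of bounded variation, two successive pilots and one fit do so, while every rule using only two successive statistics loses a power of $n$. The contrast between fixed and data-driven statistics extends to the $\nu$th derivative when $\nu<s$ and $r(2s+1)>4\nu+2$.

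*Abbreviated title:* Few linear statistics.

*AMS 2020 subject classification.* Primary 62G08. Secondary 62C20, 62G20.

*Key words and phrases:* Derivative estimation, filter bank, local polynomial regression, minimax rate, plug-in rule, variable bandwidth.

## 1 Introduction

### 1.1 Objectives

This paper concerns the estimation of a regression curve whose roughness is unevenly spread. Over classes of such curves, linear smoothers miss the optimal rate of convergence (Nemirovski (1985), Donoho and Johnstone (1998)). Two remedies are in common use. One applies a fixed collection of linear filters and combines their outputs nonlinearly, as in the wavelet thresholding of Donoho and Johnstone (1994). The other lets the data determine the filter. Fan and Gijbels (1993) took the second route. They selected a pilot bandwidth, used it to assess the bias, and then fitted a local polynomial with the resulting variable bandwidth. Their simulations suggested that this adapts as well as wavelets do.

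Later theory confirmed that a variable bandwidth can reach the same rates. Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997) proved this up to logarithmic factors, and Lepski (2015) removed those factors over a wide range of classes. See also Chatterjee, Goswami and Mukherjee (2025). These procedures compare fits across a whole range of scales, and so use at least as many filters as a wavelet method. Plug-in rules have mainly been studied for smooth curves, as in Fan, Gijbels, Hu and Huang (1996).

Rates alone therefore do not tell the two remedies apart. We compare them by counting the linear statistics of the responses on which the estimate at a point depends. Under the conditions of Section 1.2, which include normal errors and a known smoothness class, we obtain three results.

1. With $N$ statistics fixed in advance, the best exponent of convergence is given by an explicit formula, and it is suboptimal for every $N$. The optimal rate requires of order $\log\log n$ statistics. A local polynomial fit switching among that many bandwidths attains it.
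2. If each statistic may depend on the values of the earlier ones, a bounded number suffices. For the curve itself, a randomized plug-in rule attains the minimax rate with at most three.
3. For curves of bounded variation, three cannot be reduced to two.

In this sense a data-driven bandwidth is strictly more economical than any fixed system of filters. To our knowledge, neither side of this comparison has been established before.

Several ideas are borrowed. The bandwidth grid in Section 2 is balanced in the same way as the batch sizes of Perchet, Rigollet, Chassang and Snowberg (2016). The choice within that grid combines Lepski's comparisons with the block thresholding of Hall, Kerkyacharian and Picard (1998). The pilot in Section 3 measures the size of a vector by a random linear combination, as in Alon, Matias and Szegedy (1999). The proof for Section 4 is a form of round elimination (Miltersen, Nisan, Safra and Wigderson (1998)). A gain from choosing linear measurements sequentially is known in sparse recovery; see Indyk, Price and Woodruff (2011).

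Sections 2, 3 and 4 state the three results and explain the ideas behind them. All proofs are given in Section 5.

### 1.2 Local polynomial approximation

We observe

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are independent standard normal variables and the design points $X_i\in[0,1]$ are treated as fixed. Let $s\ge1$ be an integer and let $1\le r<2$. The curve belongs to

$$\mathcal F=\{m:\ \|m^{(s)}\|_r\le L\}.$$

For $r=1$ we allow $m^{(s)}$ to be a measure, so that $m^{(s-1)}$ is right-continuous with total variation at most $L$. Thus $s=r=1$ gives the curves of bounded variation.

The target is $f=m^{(\nu)}$, where $0\le\nu<s$. An estimator is judged by

$$R(\hat f)=\sup_{m\in\mathcal F}E\int_0^1\{\hat f(x)-f(x)\}^2dx .$$

The expectation includes any auxiliary randomization.

Write $\hat f_h(x)$ for the $\nu$th derivative at $x$ of the polynomial $P$ of degree at most $p$ that minimizes

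$$\sum_{i=1}^n\{Y_i-P(X_i)\}^2K\Big(\frac{X_i-x}{h}\Big).$$

We use the abbreviations

$$a=2\nu+1,\qquad \beta=\frac{2r(s-\nu)}{(2-r)a},\qquad \gamma=2(s-\nu)+1-\frac2r,$$

$$\alpha=r\Big(s+\frac12\Big)-a=\frac{a(2-r)(\beta-1)}2 .$$

The following conditions hold throughout.

- **(C1)** Each interval $I\subset[0,1]$ of length $|I|\ge n^{-3/4}$ contains between $C_1n|I|$ and $C_2n|I|$ design points, where $C_1>0$.
- **(C2)** The function $\sigma(\cdot)$ is bounded away from zero and infinity.
- **(C3)** The kernel $K\ge0$ is bounded, vanishes outside $[-1,1]$, and is bounded away from zero on $[-\frac12,\frac12]$. Also $p\ge s-1$.
- **(C4)** $\beta>1$, or equivalently $r(2s+1)>4\nu+2$.

Condition (C1) covers equispaced designs. It also holds almost surely, for large $n$, for a random sample from a density bounded away from zero and infinity. Condition (C4) is automatic when $\nu=0$, since then $\beta\ge2$.

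The classical bandwidth and rate are

$$h_*=n^{-1/(2s+1)},\qquad R_*=h_*^{2(s-\nu)}=(nh_*^a)^{-1}.$$

No estimator has risk of smaller order than $R_*$ (Stone (1982)). By *spatial adaptation* we mean attaining this order over $\mathcal F$.

All statements are for $n\ge n_0$. The number $n_0$ and the positive constants $c,C$ depend only on the class, on $\nu$, on (C1)–(C3), and on the fixed constants of the procedure under discussion. In particular they do not depend on the numbers $N$ and $M$ below.

## 2 Statistics fixed in advance

A *fixed rule with $N$ statistics and $M$ labels* is an estimator of the form

$$\hat f(x)=\Phi_{x,\hat k(x)}\big(Z_1(x),\dots,Z_N(x)\big). \tag{2.1}$$

Each $Z_l(x)$ is a linear combination of $Y_1,\dots,Y_n$. Its weights and the functions $\Phi_{x,1},\dots,\Phi_{x,M}$ are arbitrary. They may depend on $x$, the design, the variance function and an independent random seed, but not on the responses. The label $\hat k(x)\in\{1,\dots,M\}$ may depend on all the data in any way. All rules are assumed measurable.

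With $M=1$, (2.1) includes Lepski's method and any bank of $N$ filters followed by a pointwise nonlinearity. It also includes thresholding of compactly supported wavelets at nonrandom thresholds, with $N$ proportional to the number of levels. With $M=N$, it includes every way of choosing a local bandwidth from $N$ prescribed values, whether by cross-validation, residual sums of squares or pilot estimation.

To see what rate to expect, take bandwidths $g_1>\dots>g_N$. The variance $(ng_1^a)^{-1}$ is paid everywhere. Passing from $g_l$ to $g_{l+1}$ is worthwhile only where the bias at $g_l$ exceeds the standard deviation at $g_{l+1}$. That bias has $L_r$ norm of order $g_l^{s-\nu}$, so the gap costs $g_l^{(s-\nu)r}(ng_{l+1}^a)^{r/2-1}$. The smallest bandwidth leaves an integrated squared bias of order $g_N^\gamma$. Equating these costs gives

$$\frac1{ng_1^a}=g_l^{(s-\nu)r}(ng_{l+1}^a)^{r/2-1}=g_N^\gamma=\psi_N,\qquad 1\le l<N. \tag{2.2}$$

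To solve the system, put

$$u_1=1,\qquad u_{l+1}=\beta u_l+\frac2{2-r},\qquad \delta_N=\frac{2/r-1}{(2s+1)(1+\gamma u_N/a)} .$$

Substitution shows that (2.2) holds with

$$g_l=h_*\,n^{-\delta_Nu_l/a},\qquad \psi_N=R_*\,n^{\delta_N}. \tag{2.3}$$

Since $\beta^{l-1}\le u_l\le C\beta^l$, the loss $\delta_N$ is of exact order $\beta^{-N}$. Let $N_n=\lceil\log\log n/\log\beta\rceil$, so that $\psi_{N_n}\le CR_*$.

The grid is used as follows.

> **Switching rule.** For $1\le l\le N$, let $h_l$ be the largest power of 2 not exceeding $2^{-l}g_l$. For each $l<N$, cut $[0,1]$ into intervals of length $h_l$, and flag such an interval $I$ if
> $$\frac1{|I|}\int_I(\hat f_{h_{l+1}}-\hat f_{h_l})^2>\frac{\lambda^2}{nh_{l+1}^a}.$$
> At $x$ use the bandwidth $h_{l+1}$, where $l$ is the largest index for which the interval containing $x$ is flagged. If there is none, use $h_1$.

**Theorem 1**

*Assume (C1)–(C4).*

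*(a) For all $N,M\ge1$, every fixed rule with $N$ statistics and $M$ labels satisfies*

$$R(\hat f)\ge cN^{-4}M^{-2}\psi_N .$$

*(b) For $N\le N_n$ and a sufficiently large constant $\lambda$, the switching rule satisfies $R(\hat f)\le C\psi_N$.*

*(c) For $N\le N_n$, there is a fixed rule with $N$ statistics and one label such that $R(\hat f)\le C\psi_N\log n$.*

For bounded $N$, no choice of filters and no nonlinear combination of them improves on the order attained by switching among $N$ local polynomial fits. When $\nu=0$ and $r=1$, the exponent is

$$-\frac{\log\psi_N}{\log n}=\frac{(2s)^N-1}{(2s+1)(2s)^{N-1}-1}.$$

Table 1 lists some values. The column $N=1$ is the classical exponent for linear estimators.

Table 1: Best exponent with $N$ fixed statistics ($\nu=0$, $r=1$)

| $s$ | $N=1$ | $N=2$ | $N=3$ | $N=4$ | minimax |
|---|---|---|---|---|---|
| 1 | 1/2 | 3/5 | 7/11 | 15/23 | 2/3 |
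| 2 | 3/4 | 15/19 | 63/79 | 255/319 | 4/5 |
| 3 | 5/6 | 35/41 | 215/251 | 1295/1511 | 6/7 |

**Corollary 1**

*Assume (C1)–(C4). The switching rule with $N_n$ bandwidths has risk at most $CR_*$. Conversely, fix $A>0$. A fixed rule with at most $(\log n)^A$ labels and risk at most $(\log n)^AR_*$ must use*

$$N\ge\frac{\log\log n-\log\log\log n}{\log\beta}-O(1)$$

*statistics.*

For the converse we may assume $N\le N_n$. Theorem 1(a) then gives $\delta_N\log n=O(\log\log n)$, and the claim follows from $\delta_N\ge c\beta^{-N}$. For a known class, the customary geometric grid thus contains exponentially more bandwidths than are needed.

## 3 Data-driven bandwidth

An *$N$-step rule* also computes $N$ linear statistics at each $x$, but the weights of $Z_l(x)$ may now depend on $Z_1(x),\dots,Z_{l-1}(x)$. The estimate is any function of the $N$ values. An independent random seed is again allowed, but there is no label. A local plug-in rule with one linear pilot and one final fit is a two-step rule.

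A pilot with a single bandwidth can overlook features much narrower than that bandwidth. We therefore use a pilot that responds to all finer scales at once. In this section let $h_j=2^{-j}h_*$, and let $J$ be the first index with $h_J\le n^{-2/3}$. Put

$$D_j(x)=(nh_j^a)^{1/2}\{\hat f_{h_{j+1}}(x)-\hat f_{h_j}(x)\},\qquad 0\le j<J,$$

and, for a small constant $\eta>0$,

$$Q_k(x)=\sum_{j=k}^{J-1}2^{-\eta(j-k)}G_jD_j(x),\qquad 0\le k\le J. \tag{3.1}$$

The multipliers $G_j$ are independent standard normal variables, independent of the data and common to all $x$. The statistic $Q_k(x)$ is a single linear combination of the responses. The individual $D_j(x)$ serve only to define its weights.

> **Plug-in rule with $S$ stages.** Start from $k_0=0$. At stage $t=1,\dots,S$, draw new multipliers, compute $U_t=1+|Q_{k_{t-1}}(x)|$, and set
> $$k_t=\min\Big\{J,\ k_{t-1}+\big\lfloor a^{-1}\log_2F_{k_{t-1}}(U_t)\big\rfloor\Big\},\qquad F_k(U)=U^r\min\big(U,2^{2\alpha k/3}\big).$$
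> Estimate $f(x)$ by the local polynomial fit with bandwidth $h_{k_S}$.

This is an $(S+1)$-step rule. It uses no threshold, and it requires neither $L$ nor $\sigma(\cdot)$. For $\nu=0$, $r=1$ and $S=1$ it reads, apart from rounding and the lower limit $h_J$,

$$\hat h(x)=\frac{h_*}{1+|Q_0(x)|}.$$

**Theorem 2**

*Assume (C1)–(C4). Suppose that $S=1$ and $r(\beta-1)>2$, or that $S\ge2$ and $Sr(\beta-1)\ge2$. Then, for every sufficiently small fixed $\eta>0$, the plug-in rule with $S$ stages satisfies*

$$R(\hat f)\le CR_* .$$

*In particular, for $\nu=0$, two stages suffice for all $s$ and $r$, and one stage suffices when $s\ge2$.*

The admissible range of $\eta$ is given in (5.8). For $\nu=0$ and $r=1$, the value $\eta=1/20$ will do.

The reason for the result is the following. The noise in $Q_k$ has bounded variance, so in quiet regions the bandwidth stays of order $h_*$. The constraint on $m^{(s)}$ makes large values of $Q_k$ rare enough to pay for the smaller bandwidths they cause. A narrow feature matters for the integrated error only if it stands far above the noise at its own scale, and then it makes $Q_k$ large. The pilot need not identify that scale, because its magnitude already indicates a safe reduction of the bandwidth. The random multipliers prevent systematic cancellation between scales.

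## 4 One stage or two

For curves with jumps, Theorem 2 uses two stages: the first chooses the bandwidth of the second pilot, and the second chooses the bandwidth of the fit. The refined selector of Fan and Gijbels (1993) is arranged in the same way. Among rules based on linear statistics, the total of three cannot be reduced.

**Theorem 3**

*Assume (C1) and (C2), and let $s=r=1$ and $\nu=0$. Every two-step rule satisfies*

$$R(\hat m)\ge c\,n^{-2/3+1/93}.$$

The first statistic faces a dilemma. If it barely responds to wide features, then for curves made of such features it is wasted. If it does respond, a large wide feature drowns whatever it has to say about narrow ones. Either way only one useful statistic is left, and the argument for Theorem 1(a) applies to it.

A one-step rule is a fixed rule with $N=M=1$. The three theorems therefore give the exact count.

**Corollary 2**

*Assume (C1)–(C3) and let $\nu=0$. The least $N$ for which an $N$-step rule attains the minimax rate is two if $s\ge2$, and three if $s=r=1$. With fewer steps a power of $n$ is lost.*

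Some limits of these results should be noted. The count refers to linear functionals of the responses, and is not a count of arithmetic operations. The procedures use $s$ and $r$. Theorem 2 concerns worst-case integrated risk, and does not say that the selected bandwidth is optimal at each point. The exponent $1/93$ is not claimed to be sharp. Finally, the selector of Fan and Gijbels uses quadratic statistics, so it is not an $N$-step rule with bounded $N$, and Theorems 2 and 3 make no assertion about it.

## 5 Justification of the results

### 5.1 Bias and variance

Write $b_h=E\hat f_h-f$ and $\xi_h=\hat f_h-E\hat f_h$. Let $\mu$ be the measure $|m^{(s)}|^rdx$, or the variation measure of $m^{(s-1)}$ when $r=1$. Its total mass is at most $L^r$.

**Lemma 1**

*For $n^{-7/10}\le h\le\frac12$, we have $\hat f_h(x)=\sum_iH_i(x)Y_i$ with $|H_i(x)|\le C(nh^{\nu+1})^{-1}1\{|X_i-x|\le h\}$. Moreover*

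$$E\xi_h^2(x)\le\frac C{nh^a},\qquad |b_h(x)|\le Ch^{s-\nu-1/r}\mu([x-h,x+h])^{1/r}, \tag{5.1}$$

$$\|b_h\|_r\le Ch^{s-\nu},\qquad \|b_h\|_2^2\le Ch^\gamma . \tag{5.2}$$

*Proof.* Consider a polynomial of degree at most $p$ whose coefficient vector has unit length. Its absolute value exceeds $c$ on a subinterval of $[0,\frac12]$ of length $c$, and likewise in $[-\frac12,0]$. One of $[x,x+h/2]$ and $[x-h/2,x]$ lies in $[0,1]$. By (C1) and (C3), the weighted moment matrix in the variable $(X_i-x)/h$ therefore has smallest eigenvalue at least $cnh$. The bounds on the weights and on the variance follow.

The fit reproduces the Taylor polynomial of $m$ at $x$ of degree $s-1$. By Hölder's inequality, the remainder on the window is at most $Ch^{s-1/r}\mu([x-h,x+h])^{1/r}$. Since $\sum_i|H_i(x)|\le Ch^{-\nu}$, this proves (5.1). Integrating the $r$th power gives the first part of (5.2). The second part follows from $\|b_h\|_2^2\le\|b_h\|_r^r\|b_h\|_\infty^{2-r}$. □

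We also record that

$$R_*^{1/\gamma}\ge n^{-1/(\gamma+2\nu)},\qquad R_*^{1/\gamma}\ge n^{-2/3}. \tag{5.3}$$

The first inequality reduces to $a(2/r-1)\le2(s-\nu)$, which is $\beta\ge1$. It implies the second when $s\ge2$, since then $\gamma+2\nu\ge3$. For $s=1$, the second follows from $R_*=n^{-2/3}$ and $\gamma\ge1$.

By (2.2), $g_N\ge R_*^{1/\gamma}$. Also $2^{N_n}$ is bounded by a power of $\log n$. Hence Lemma 1 applies to every bandwidth used in the two procedures.

### 5.2 Proof of Theorem 1(b) and (c)

Write $b_l,\xi_l$ for $b_{h_l},\xi_{h_l}$, and put $\tau_l=(nh_l^a)^{-1/2}$. For $l<N$, let $e_l$ equal $|\xi_{l+1}|$ on the flagged intervals of length $h_l$ and $|b_{l+1}-b_l|$ on the others.

Suppose that $h_k$ is used at $x$. Then $x$ is unflagged at every level $l\ge k$, and it is flagged at level $k-1$ unless $k=1$. Telescoping $b_k$ gives

$$|\hat f-f|\le|\xi_1|+|b_N|+\sum_{l<N}e_l. \tag{5.4}$$

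By Lemma 1 and (2.2), $E\|\xi_1\|_2^2+\|b_N\|_2^2\le C\psi_N$.

Fix an interval $I$ of level $l$, let $\|g\|_I^2=|I|^{-1}\int_Ig^2$, and put

$$B_I=\|b_{l+1}-b_l\|_I,\qquad V_I=(\|\xi_l\|_I+\|\xi_{l+1}\|_I)/\tau_{l+1}.$$

Suppose first that $V_I\le\lambda/2$. If $I$ is flagged, then $\|e_l\|_I\le\lambda\tau_{l+1}/2<B_I$. If it is not, then $\|e_l\|_I=B_I\le3\lambda\tau_{l+1}/2$. When $V_I>\lambda/2$, we have $\|e_l\|_I\le(\lambda+V_I)\tau_{l+1}\le3V_I\tau_{l+1}$ in either case. Thus

$$E\|e_l\|_I^2\le B_I^r(2\lambda\tau_{l+1})^{2-r}+9\tau_{l+1}^2E\big[V_I^2\,1\{V_I>\lambda/2\}\big]. \tag{5.5}$$

Let $3I$ denote $I$ together with its two neighbours. By (5.1), $B_I^r\le Ch_l^{(s-\nu)r-1}\mu(3I)$. Multiply by $|I|$ and sum over $I$. Using (2.2), the first term of (5.5) contributes at most

$$Ch_l^{(s-\nu)r}\tau_{l+1}^{2-r}\le C2^{-\alpha l}\psi_N .$$

For the second term, Lemma 1 and the Cauchy–Schwarz inequality give $\|\xi_h\|_2^2\le Cn^{-1}h^{-2\nu}\sum_i\varepsilon_i^2$. Hence $V_I$ is a Lipschitz function of the error vector, with constant $C(h_{l+1}/h_l)^{1/2}$. Its fourth moment is bounded. Choose $\lambda$ so that $\lambda/2\ge1+EV_I$ for all $I$. Gaussian concentration and the Cauchy–Schwarz inequality then give

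$$E\big[V_I^2\,1\{V_I>\lambda/2\}\big]\le C\exp(-ch_l/h_{l+1}).$$

Put $T=n^{\delta_N}$. Since $N\le N_n$, we have $T\ge1+c$. Further, $\tau_{l+1}^2\le CR_*2^{al}T^{u_{l+1}}$ and

$$h_l/h_{l+1}\ge g_l/g_{l+1}\ge T^{(1-1/\beta)u_{l+1}/a}.$$

The second term of (5.5) is therefore at most $CR_*2^{al}T^{-u_{l+1}}$. This is at most $CR_*2^{-l}$, because $u_{l+1}\ge\beta^l$. We conclude that $E\|e_l\|_2^2\le C(2^{-\alpha l}+2^{-l})\psi_N$. Minkowski's inequality in (5.4) proves (b).

For (c), flag the point $x$ at level $l$ when $|\hat f_{h_{l+1}}(x)-\hat f_{h_l}(x)|>\lambda\tau_{l+1}$, and choose the bandwidth as before. The estimate is now a function of the $N$ numbers $\hat f_{h_l}(x)$. Inequalities (5.4) and (5.5) remain valid with absolute values at $x$ in place of $\|\cdot\|_I$. Take $\lambda$ to be a large multiple of $(\log n)^{1/2}$. By (5.2), the first term of (5.5) integrates to at most $C2^{-\alpha l}\psi_N\log n$. By the normal tail bound, the second is at most $n^{-2}$. Summing as before proves (c). □

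### 5.3 Proof of Theorem 1(a)

Both lower bounds use the fact that, for any prior on $m$,

$$R(\hat f)\ge\int_0^1E\big[\{\hat f(x)-f(x)\}^2\,1\{m\in\mathcal F\}\big]dx. \tag{5.6}$$

They also share the following lemma.

**Lemma 2**

*Let $\Theta$ be a standard normal vector, and let the vector $Z$ and the scalar $\Lambda$ be affine functions of $\Theta$. Suppose that translating $\Theta$ by $\mathbf e$ leaves $Z$ unchanged and changes $\Lambda$ by at least $v>0$ in absolute value. Then, for any functions $\Phi_1,\dots,\Phi_M$,*

$$P\Big\{\min_k|\Phi_k(Z)-\Lambda|\ge\frac v{2M\|\mathbf e\|}\Big\}\ge\frac12 .$$

*The same holds if $\Theta$ is conditioned to lie in a hyperplane parallel to $\mathbf e$.*

*Proof.* Condition on the component of $\Theta$ orthogonal to $\mathbf e$. Then $Z$ is constant, and $\Lambda$ is normal with standard deviation at least $v/\|\mathbf e\|$. A set of length at most $v/\|\mathbf e\|$ has probability at most $(2\pi)^{-1/2}$. □

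Fix a smooth function $\phi$, supported in $[-1,1]$ and equal to $u^\nu/\nu!$ on $[-\frac12,\frac12]$. For an interval $I$ with midpoint $x_I$, let

$$\phi_I(x)=|I|^\nu\phi\{(x-x_I)/|I|\}.$$

Then $\phi_I^{(\nu)}=1$ on $I$, and $\|\phi_I^{(s)}\|_r\le C|I|^{-(s-\nu-1/r)}$.

Bold type will denote the vector of values of a function at the design points, each divided by $\sigma(X_i)$. A linear statistic is then a linear form in $\mathbf y=\mathbf m+\varepsilon$. For $|I|\ge n^{-3/4}$ we have $\|\boldsymbol\phi_I\|\le C(n|I|^a)^{1/2}$.

*The priors.* Put $w_0=1$. For $1\le l\le N$, let $w_l$ be the power of 2 in $[g_l,2g_l)$. The dyadic intervals of length $w_l$ are called cells of level $l$. Define

$$v_j=(ng_{j+1}^a)^{-1/2}\quad(0\le j<N),\qquad v_N=g_N^{s-\nu-1/r},\qquad \rho_j=\psi_N/v_j^2 .$$

By (5.3), $ng_N^{\gamma+2\nu}\ge1$, so that $v_0\le\dots\le v_N$. By (2.2), $\rho_j\le\rho_0=1$ and

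$$\rho_j/g_j=(g_j^{s-\nu-1/r}/v_j)^r\ge(v_N/v_j)^r\ge1,\qquad 1\le j\le N .$$

For $0\le j\le N$, prior $j$ is constructed as follows. Choose $n_j=\lceil\rho_j/w_j\rceil$ cells of level $j$ uniformly without replacement. A given point is covered with probability at least $\rho_j$. For $l\le j$, let $\mathcal S_l$ consist of the cells of level $l$ that contain a chosen cell. With independent standard normal coefficients $\theta_{l,I}$, set

$$m=\kappa v_j\sum_{l=0}^j\sum_{I\in\mathcal S_l}\theta_{l,I}\phi_I .$$

The term $l=0$ is a polynomial of degree $\nu<s$. At each level $l\ge1$ the supports have bounded overlap, and there are at most $n_j\le2\rho_j/g_j$ of them. Given the chosen cells, it follows that

$$E\|m^{(s)}\|_r\le C\kappa v_jN(\rho_j/g_j)^{1/r}g_j^{-(s-\nu-1/r)}=C\kappa N$$

for $j\ge1$. Take $\kappa=c/N$ with $c$ small. By Markov's inequality, $P(m\notin\mathcal F)\le\frac14$ under every prior and for every choice of cells.

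*An invisible direction.* Fix $x$ and the seed. Let $I_0\supset\dots\supset I_N$ be the cells containing $x$. There are $N+1$ vectors $\boldsymbol\phi_{I_l}$ and only $N$ statistics. Hence there are numbers $z_0,\dots,z_N$, not all zero, such that every statistic vanishes on $\sum_lz_l\boldsymbol\phi_{I_l}$. Normalize them so that

$$\max_{0\le i\le N}|z_0+\dots+z_i|=1,$$

and let the maximum be attained at $i=j$. Then $|z_l|\le2$ for all $l$.

Consider prior $j$, and condition on a choice of cells that covers $x$. Let $\Theta$ consist of the coefficients and the errors. Define the translation $\mathbf e$ by adding $z_l$ to $\theta_{l,I_l}$ for $l\le j$, and adding $\kappa v_j\sum_{l>j}z_l\boldsymbol\phi_{I_l}$ to $\varepsilon$.

This moves $\mathbf y$ by $\kappa v_j\sum_{l=0}^Nz_l\boldsymbol\phi_{I_l}$, so no statistic changes. It moves $f(x)$ by $\pm\kappa v_j$. The change in $\varepsilon$ is zero if $j=N$, and otherwise has norm at most

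$$C\kappa v_jN(ng_{j+1}^a)^{1/2}=C\kappa N\le C .$$

Thus $\|\mathbf e\|^2\le CN$.

By Lemma 2, with conditional probability at least $\frac14$ we have both $m\in\mathcal F$ and $|\hat f(x)-f(x)|\ge c\kappa v_j/(M\sqrt N)$, whichever label is used. Under prior $j$, the integrand in (5.6) is therefore at least

$$c\rho_jv_j^2N^{-3}M^{-2}=c\psi_NN^{-3}M^{-2}.$$

The index $j$ depends on $x$ and the seed, but the $N+1$ priors do not. Applying (5.6) to their equal mixture proves (a). □

### 5.4 Proof of Theorem 2

We return to the notation of Section 3. Write $d_j=ED_j$, $\Delta_k=\sum_{j\ge k}|d_j|$ and $\zeta_k=(nh_k^a)^{1/2}\xi_{h_k}$. Note that $(nh_k^a)^{-1}=R_*2^{ak}$. By Lemma 1, $\zeta_k(x)$ and $D_j(x)-d_j(x)$ are centred normal variables with bounded variances. By (5.2) and Minkowski's inequality,

$$\int|d_j|^r\le C2^{-(a+\alpha)j},\qquad \int\Delta_k^r\le C2^{-(a+\alpha)k}. \tag{5.7}$$

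The error of the estimator is $\xi_h+b_h$ evaluated at $h=h_{k_S}$. We treat the two terms in turn.

*The stochastic term.* Its square is $R_*2^{ak_S}\zeta_{k_S}^2$, and the dependence of $k_S$ on the errors has to be controlled. Call a family of nonnegative random variables *moderate* if each of its moments is bounded uniformly in the index, $x$, $m$ and $n$.

Fix $x$ and one stage. For a nonrandom starting index $k$, let $k^+$ be the index that this stage produces. Let $(W_i)$ be a moderate family independent of the multipliers of this stage. We claim that

$$2^{ak^+}W_{k^+}\le\big(2^{ak}+2^{(a+2\alpha/3)k}\Delta_k^r\big)W_k',$$

where $(W'_k)$ is moderate and depends only on $(W_i)$, the data and those multipliers.

Write $Q_k=\bar Q+\tilde Q$, where $\bar Q$ is (3.1) with $d_j$ in place of $D_j$. Then $\bar Q$ depends only on the multipliers, and is normal with standard deviation at most $\Delta_k$. Since $\eta>0$, the variables $|\tilde Q|$ are moderate. Put $U=1+|Q_k|$ and $u=1+|\bar Q|$.

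Suppose that $|\tilde Q|\le u/2$, so that $u/2\le U\le3u/2$. The function $F_k$ is increasing, with $F_k(3y)\le27F_k(y)$. Hence $k^+$ lies in a set $\mathcal I$ of at most six indices determined by the multipliers. Treating $|\bar Q|\le1$ and $|\bar Q|>1$ separately, we also get

$$2^{a(k^+-k)}\le F_k(U)\le C\big(1+2^{2\alpha k/3}|\bar Q|^r\big).$$

Suppose instead that $|\tilde Q|>u/2$. Then $U\le3|\tilde Q|$ and $2^{a(k^+-k)}\le U^3$, so that

$$2^{a(k^+-k)}\le(3|\tilde Q|)^6\,2^{-a(k^+-k)}.$$

The claimed inequality therefore holds with

$$W_k'=C\big(1+|\bar Q/\Delta_k|^r\big)\sum_{i\in\mathcal I}W_i+C|\tilde Q|^6\sum_{i\ge k}2^{-a(i-k)}W_i ,$$

where $0/0=0$. As $\mathcal I$ is independent of $(W_i)$, the first sum is moderate. The inequalities of Hölder and Minkowski then show that $(W_k')$ is moderate, which proves the claim.

Apply the claim to stage $S$ with $W_i=\zeta_i^2$. This gives

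$$2^{ak_S}\zeta_{k_S}^2\le2^{ak_{S-1}}W'_{k_{S-1}}+\sum_k2^{(a+2\alpha/3)k}\Delta_k^rW_k' .$$

The family $(W_k')$ is independent of the multipliers of all earlier stages. The claim can thus be applied again to the first term, and so on down to $k_0=0$. We obtain

$$E\big(2^{ak_S}\zeta_{k_S}^2\big)\le C+C\sum_k2^{(a+2\alpha/3)k}\Delta_k^r(x).$$

By (5.7), the right-hand side has a bounded integral. The stochastic term contributes at most $CR_*$ to the risk.

*The bias term.* Telescoping gives

$$|b_{h_{k_S}}|\le|b_{h_J}|+R_*^{1/2}\sum_{j<J}2^{aj/2}|d_j|\,1\{k_S\le j\}.$$

By (5.2) and (5.3), $\|b_{h_J}\|_2^2\le CR_*$. By Minkowski's inequality, it remains to show that $2^{aj}\int d_j^2\,P(k_S\le j)\,dx$ is bounded by a geometrically decreasing sequence.

Let $\omega=0$ if $S=1$, and $\omega=\min\{1,2\alpha r/(3a)\}$ if $S\ge2$. Put $\vartheta=a/(rS+\omega)$. The hypothesis of the theorem implies $(rS+\omega)(\beta-1)>2$, which is $\vartheta<\alpha/(2-r)$. We take

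$$0<\eta<\frac\alpha{2-r}-\vartheta. \tag{5.8}$$

Suppose that $k_S\le j<J$, and let $V=\min_tU_t\ge1$. The limit $J$ is never reached, so each stage multiplies $2^{ak}$ by at least $2^{-a}V^r$. If $S\ge2$, the second stage supplies the further factor $\min(U_2,2^{2\alpha k_1/3})\ge cV^\omega$. Hence $2^{aj}\ge cV^{rS+\omega}$. There is therefore a stage $t$ with

$$k_{t-1}\le j\qquad\text{and}\qquad|Q_{k_{t-1}}|\le C2^{\vartheta j}.$$

Fix $t$, and condition on the data and the earlier multipliers. If $k_{t-1}\le j$, the pilot of stage $t$ is normal with standard deviation at least $2^{-\eta j}|D_j|$. The displayed event thus has conditional probability at most $C2^{(\vartheta+\eta)j}/|D_j|$. Markov's inequality gives $P(|D_j|<|d_j|/2)\le C/|d_j|$. Summing over the stages and using $0<2-r\le1$, we find

$$P(k_S\le j)\le\min\Big\{1,\frac{C2^{(\vartheta+\eta)j}}{|d_j|}\Big\}\le\Big(\frac{C2^{(\vartheta+\eta)j}}{|d_j|}\Big)^{2-r}.$$

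Together with (5.7), this yields

$$2^{aj}\int d_j^2\,P(k_S\le j)\,dx\le C\,2^{\{(\vartheta+\eta)(2-r)-\alpha\}j}.$$

The exponent is negative by (5.8), which proves the risk bound. For the last sentence of the theorem, note that $\nu=0$ gives $r(\beta-1)\ge2s-1$. □

### 5.5 Proof of Theorem 3

*The prior.* Let $T$ and $w_0$ be the largest powers of 2 not exceeding $n^{1/93}$ and $n^{-1/3}$ respectively. Cells of levels $0,1,2,3$ are now the dyadic intervals of lengths

$$w_0,\qquad w_0T^{-2},\qquad w_0T^{-14},\qquad w_0T^{-30}.$$

All these lengths exceed $n^{-3/4}$. Put $\chi_I=\kappa w_0\phi_I$, where $\kappa$ is a small constant. Since $nw_0^3\le1$, we may assume that at the four levels

$$\|\boldsymbol\chi_I\|\le1,\quad T^{-1},\quad T^{-7},\quad T^{-15}\quad\text{respectively}. \tag{5.9}$$

The curve $m$ is a sum of independent contributions, one from each cell $I_0$ of level 0. To form a contribution, draw a point uniformly from $I_0$ and let $I_0\supset I_1\supset I_2\supset I_3$ be the cells containing it. Independently, choose pattern $k$ of Table 2 with probability $p_k$, and the zero function with the remaining probability. All coefficients $\theta$ are independent standard normal. In pattern 3, the sum runs over the $T^{12}$ cells of level 2 inside $I_1$.

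Table 2: The four patterns

| $k$ | contribution | $4p_k$ | $l_k$ | $A_k$ |
|---|---|---|---|---|
| 1 | $T\theta_0\chi_{I_0}$ | $T^{-1}$ | 0 | $T$ |
| 2 | $T^3(\theta_0\chi_{I_0}+\theta_1\chi_{I_1})$ | $T^{-3}$ | 1 | $T^3$ |
| 3 | $T^{27}(\theta_0\chi_{I_0}+\theta_1\chi_{I_1})+T^{15}\sum_I\theta_I\chi_I$ | $T^{-27}$ | 1 | $T^{15}$ |
| 4 | $T^{27}(\theta_0\chi_{I_0}+\theta_1\chi_{I_1})+T^{31}(\theta_2\chi_{I_2}+\theta_3\chi_{I_3})$ | $T^{-31}$ | 3 | $T^{31}$ |

Fix $x$. Let $\mathcal E_k$ be the event that the level 0 cell of $x$ receives pattern $k$, and that the point drawn there lies in the same cell of level $l_k$ as $x$. These four events are disjoint. Their probabilities are $T^{-1}/4$, $T^{-5}/4$, $T^{-29}/4$ and $T^{-61}/4$, so that

$$P(\mathcal E_k)A_k^2=T/4,\qquad k=1,\dots,4. \tag{5.10}$$

Pattern $k$ has expected total variation at most $C\kappa w_0/p_k$. This is at most $C\kappa$, because $w_0T^{31}\le1$. There are $1/w_0$ cells of level 0, so the expected total variation of $m$ given $\mathcal E_k$ is at most $C\kappa$. Choose $\kappa$ so that

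$$P(m\notin\mathcal F\mid\mathcal E_k)\le1/32. \tag{5.11}$$

*The first statistic.* Condition on the seed and on the contributions of all other cells of level 0. These are independent of the events $\mathcal E_k$. Write $\chi_0,\dots,\chi_3$ for the bumps of the four cells containing $x$.

We may take $Z_1=\langle\ell,\mathbf y\rangle$ with $\|\ell\|=1$. Put $q_l=\langle\ell,\boldsymbol\chi_l\rangle$. Given $\mathcal E_k$, the statistic $Z_1$ is normal, with a mean that does not depend on $k$ and a variance $V_k$. There are two cases.

*Case 1: $|q_0|,|q_1|\le T^{-3}$.* Then $V_1,V_2\in[1,3]$. Put $k=1$, $V=1$, and

$$\mathbf p=\boldsymbol\chi_0-q_0\ell,\qquad \mathbf p'=\boldsymbol\chi_1-q_1\ell .$$

*Case 2: $|q_i|>T^{-3}$ for some $i\in\{0,1\}$.* Put $k=3$ and $V=1+T^{54}(q_0^2+q_1^2)\ge T^{48}$. By (5.9), $V\le V_3\le V+T^{28}$ and $V\le V_4\le V+2T^{48}$. Set

$$\mathbf p=\boldsymbol\chi_2-\frac{q_2}{q_i}\boldsymbol\chi_i,\qquad \mathbf p'=\boldsymbol\chi_3-\frac{q_3}{q_i}\boldsymbol\chi_i .$$

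Both ratios are at most $T^{-4}$ in absolute value.

In each case $\mathbf p$ and $\mathbf p'$ are orthogonal to $\ell$, and $V_k,V_{k+1}\in[V,3V]$. The densities of $Z_1$ given $\mathcal E_k$ and given $\mathcal E_{k+1}$ are thus both at least $3^{-1/2}$ times one and the same normal density. For every Borel set $B$, it follows that

$$P(Z_1\in B\mid\mathcal E_k)+P(Z_1\notin B\mid\mathcal E_{k+1})\ge\tfrac12. \tag{5.12}$$

*The second statistic.* Once the value of $Z_1$ is given, the weights of $Z_2$ are fixed. Choose $z,z'$, measurably in that value, so that $Z_2$ vanishes on $z\mathbf p+z'\mathbf p'$ and $\max(|z|,|z+z'|)=1$. Then $|z|\le1$ and $|z'|\le2$. Let $B$ be the set of values of $Z_1$ for which $|z|=1$.

Put $j=k$ if the value lies in $B$, and $j=k+1$ otherwise. Given $\mathcal E_j$, the following translation of the coefficients and the errors moves $\mathbf y$ by $A_j(z\mathbf p+z'\mathbf p')$, and so leaves both statistics unchanged.

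- For $j=1$, add $z$ to $\theta_0$ and add $T\{z'\boldsymbol\chi_1-(zq_0+z'q_1)\ell\}$ to $\varepsilon$.
- For $j=2$, add $z,z'$ to $\theta_0,\theta_1$ and add $-T^3(zq_0+z'q_1)\ell$ to $\varepsilon$.
- For $j=3$, add $z$ to the coefficient $\theta_I$ of $\chi_2$, add $-T^{-12}(zq_2+z'q_3)/q_i$ to $\theta_i$, and add $T^{15}z'\boldsymbol\chi_3$ to $\varepsilon$.
- For $j=4$, add $z,z'$ to $\theta_2,\theta_3$ and add $-T^4(zq_2+z'q_3)/q_i$ to $\theta_i$.

By (5.9) and the definition of the two cases, each translation has norm at most 6. Each changes $m(x)$ in absolute value by at least $\kappa w_0A_j(1-3T^{-4})\ge\kappa w_0A_j/2$.

Apply Lemma 2 with $M=1$, conditionally on $Z_1$, and then use (5.12). This gives

$$\sum_{j=1}^4P\big\{|\hat m(x)-m(x)|\ge\kappa w_0A_j/24\ \big|\ \mathcal E_j\big\}\ge\tfrac14 .$$

The inequality holds in both cases, so it persists after averaging over the seed and the other cells. By (5.11), the sum remains at least $\frac18$ when we also require $m\in\mathcal F$. By (5.10), the integrand in (5.6) is then at least $cw_0^2T\ge cn^{-2/3+1/93}$ at every $x$, which completes the proof. □
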